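\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cost}{\mathcal{C}_1}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ltau}{\underline{\tau}}
\newcommand{\eps}{\varepsilon}

\title{Which states have a finite cost for tri-diagonal quantum systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note describes the states that a bilinear quantum system can approach with a bounded $L^1$ norm of the control, the time being free. We treat tri-diagonal systems with zero diagonal coupling, distinct transition frequencies, and couplings bounded above and below. The cost of steering the ground state arbitrarily close to a state with coefficients $\psi_n$ is comparable to $\sup_{n\ge1} n|\psi_n|^{1/n}$, with constants independent of the state. For the odd states of a planar rotor, the cost is finite exactly when the target is $F(\cos\theta)\sin\theta$ with $F$ entire of exponential type. When the frequencies grow linearly, as for the rotor, every integrable control conserves the type. The states that such controls reach exactly from the ground state, in infinite time, are then those of type zero.
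\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

A polar molecule rotating in a plane, in an electric field of fixed direction and intensity $u(t)$, obeys the equation
\begin{equation}\label{eq:rotor}
\ii\,\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos(\theta)\,\psi,\qquad \theta\in\mathbf{R}/2\pi\mathbf{Z}.
\end{equation}
The parity of $\psi$ is conserved. Within a parity class, the field couples each energy level to its neighbors only. Systems with this selection rule are called tri-diagonal. They are very degenerate from the point of view of control, since the linearization at the ground state reaches a single excited level. Nevertheless, every odd state of \eqref{eq:rotor} can be steered arbitrarily close to every other.

\subsection{Cost of a state}

\citet{energy} introduced the least $L^p$ norm of the control that allows a transfer with arbitrary precision. They showed that, between eigenstates, this cost vanishes for $p>1$ and is a distance $\Cost$ for $p=1$. They also found that the first two odd eigenstates of \eqref{eq:rotor} are at distance $\pi$.

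The definition makes sense for any two states, but the cost may blow up as the precision improves. We ask which states lie at finite distance from the ground state, and what the balls of $\Cost$ look like.

A control of $L^1$ norm $K$ puts an amplitude at most of order $K^n/n!$ on level $n$. Our main result is the converse: every state obeying these inequalities has cost at most $CK$, whatever its phases and however irregular its coefficients. This is a ball--box theorem in infinite dimension, valid at all scales. Moving the population one level at a time does not prove it. For amplitudes $K^n/n!$, the $n$-th step costs about $K/n$, and the sum diverges.

We proceed differently. We first add to the state a known tail, larger than its own. Under this cover, the original tail is erased by two-level rotations with summable angles. The known tail is then removed by impulsive controls. Passing through a state at which the system is less degenerate is in the spirit of the return method of \citet{coron}.

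\subsection{Content of the paper}

Section~\ref{sec:frame} contains the framework, the statements and the elementary controls that we use. The ball--box theorem is proved in Section~\ref{sec:box}. Section~\ref{sec:type} compares, with sharp constants, the exponential type of a state with the cost of its tail. Section~\ref{sec:exact} deals with exact controllability in infinite time. The results are applied to \eqref{eq:rotor} in Section~\ref{sec:rotor}.

\section{TRI-DIAGONAL QUANTUM SYSTEMS}\label{sec:frame}

\subsection{Abstract framework}

Let $H$ be a complex Hilbert space with orthonormal basis $(\phi_n)_{n\ge0}$. We write $\psi_n=\langle\phi_n,\psi\rangle$, and call \emph{state} a unit vector. We study
\begin{equation}\label{eq:main}
\frac{\dd\psi}{\dd t}=(A+u(t)B)\psi,\qquad u(t)\in\mathbf{R}.
\end{equation}

\begin{assumption}\label{ass:1}
The operators $A$ and $B$ are skew-adjoint, and
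\begin{enumerate}
\item $A\phi_n=-\ii\lambda_n\phi_n$, where $0<\lambda_0<\lambda_1<\cdots$ and the frequencies $\omega_n=\lambda_{n+1}-\lambda_n$ are pairwise distinct;
\item $B\phi_n=b_n\phi_{n+1}-b_{n-1}\phi_{n-1}$, where $b_{-1}=0$ and $0<b\le b_n\le1$ for $n\ge0$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. A bounded tri-diagonal skew-adjoint operator with zero diagonal, whose couplings stay away from zero, takes this form after changing the phases of the $\phi_n$ and rescaling $u$. The letter $C$ denotes constants depending on $b$ only. The next assumption is needed only for Theorem~\ref{thm:exact}.

\begin{assumption}\label{ass:2}
There are $c_1,c_2>0$ such that $c_1(n+1)\le\omega_n\le c_2(n+1)$ for all $n$.
\end{assumption}

Since $\|B\|\le2$, the Dyson series defines a unitary propagator $\Upsilon^u_{t,t'}$ of \eqref{eq:main} for every locally integrable $u$. We set $Y^u_{t,t'}=e^{-tA}\Upsilon^u_{t,t'}e^{t'A}$. If $u\in L^1(0,\infty)$, then $Y^u_{t,0}$ converges in norm to a unitary operator $Y^u_\infty$. The equality $Y^u_\infty\xi=\psi$ means that $\|\Upsilon^u_{t,0}\xi-e^{tA}\psi\|\to0$. We then say that $u$ steers $\xi$ to $\psi$ \emph{exactly in infinite time}.

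For two states $\xi,\psi$, the cost is
$$
\Cost(\xi,\psi)=\sup_{\eps>0}\ \inf\left\{\|u\|_{L^1(0,T)}:\ T\ge0,\ \|\Upsilon^u_{T,0}\xi-\psi\|<\eps\right\}\in[0,\infty].
$$
Because the propagators are unitary, $\Cost$ satisfies the triangle inequality and is lower semicontinuous in $(\xi,\psi)$. The free evolution gives $\Cost(\phi_0,e^{\ii\alpha}\phi_0)=0$ for every real $\alpha$.

\subsection{Known controllability results}

System \eqref{eq:main} is approximately controllable \citep{weak}. That paper and \citet{periodic} bound the cost of transfers among finitely many levels, and the bounds grow with the number of levels. In the other direction, the factorial decay of transition amplitudes for tri-diagonal systems goes back to \citet[Section IV]{coupled}. The lower bounds in Theorems~\ref{thm:box} and~\ref{thm:type} below are a variant of that estimate. We know of no earlier converse.

Exact controllability in $H$ is impossible. The set attainable in finite time lies in a countable union of compact sets, by \citet{bms} for $L^p$ controls with $p>1$ and by \citet{regular} for $p=1$. On an interval, exact controllability in $H^3$ was obtained by \citet{laurent} near the ground state in finite time, and by \citet{infinite} globally in infinite time. Both results assume that $|\langle\phi_n,B\phi_0\rangle|$ is at least of order $n^{-3}$. In our setting these coefficients vanish for $n\ge2$.

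\subsection{Formulation of the results}

Set $w_0=1$ and $w_n=b_0\cdots b_{n-1}/n!$, so that
\begin{equation}\label{eq:w}
\frac{b}{n+1}\le\frac{w_{n+1}}{w_n}\le\frac1{n+1}.
\end{equation}
For $\psi\in H$ we define
$$
\rho(\psi)=\sup_{n\ge1}\Big(\frac{|\psi_n|}{w_n}\Big)^{1/n},\qquad
\tau(\psi)=\limsup_{n\to\infty}\Big(\frac{|\psi_n|}{w_n}\Big)^{1/n},\qquad
\ltau(\psi)=\liminf_{n\to\infty}\Big(\frac{|\psi_n|}{w_n}\Big)^{1/n}.
$$
We call $\tau(\psi)$ the \emph{type} of $\psi$. Since $n/e\le w_n^{-1/n}\le n/b$, the number $\rho(\psi)$ is comparable to $\sup_{n\ge1}n|\psi_n|^{1/n}$.

\begin{theorem}\label{thm:box}
Under Assumption~\ref{ass:1}, there is a constant $C$, depending only on $b$, such that every state $\psi$ satisfies
$$
\rho(\psi)\le\Cost(\phi_0,\psi)\le C\rho(\psi).
$$
In particular, $\Cost(\phi_0,\psi)$ is finite if and only if $\psi$ has finite type.
\end{theorem}

Let $\FF$ be the space of finite linear combinations of the $\phi_n$. The part of the cost that is due to the tail of $\psi$ is measured by
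$$
\mathcal{D}(\psi)=\inf\{\Cost(f,\psi):\ f\in\FF,\ \|f\|=1\}.
$$

\begin{theorem}\label{thm:type}
Under Assumption~\ref{ass:1}, every state $\psi$ of finite type satisfies
$$
\tau(\psi)\le\mathcal{D}(\psi)\le2\tau(\psi)-\ltau(\psi).
$$
In particular, $\mathcal{D}(\psi)=\tau(\psi)$ if $\ltau(\psi)=\tau(\psi)$. For all $0\le p\le q<\infty$, the upper bound is attained by a state with $\ltau=p$ and $\tau=q$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{enumerate}
\item[(i)] For all $u\in L^1(0,\infty)$, $\psi\in H$ and $t\ge0$, one has $\tau(\Upsilon^u_{t,0}\psi)=\tau(Y^u_\infty\psi)=\tau(\psi)$.
\item[(ii)] If $\xi$ and $\psi$ are states of type zero, there is $K<\infty$ with the following property. For every $\eps>0$, some control with $\|u\|_{L^1}\le K$ and $\|u\|_{L^\infty}\le\eps$ satisfies $Y^u_\infty\xi=\psi$.
\end{enumerate}
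Hence $\{Y^u_\infty\phi_0:u\in L^1(0,\infty)\}$ is exactly the set of states of type zero.
\end{theorem}

\subsection{Elementary moves}

For $1\le N\le\infty$, let $\pi_N$ be the orthogonal projection onto $\LL_N=\mathrm{span}(\phi_0,\dots,\phi_N)$, with $\LL_\infty=H$. Let $B^{(N)}=\pi_NB\pi_N$.

\begin{definition}
The \emph{moves of order $N$} are the following unitary operators of $\LL_N$.
\begin{enumerate}
\item The \emph{kick} $U_s=e^{sB^{(N)}}$, $s\in\mathbf{R}$. Its length is $|s|$.
\item For $n<N$ and $z\in\mathbf{C}$, the \emph{rotation} that acts as $\exp\left(\begin{smallmatrix}0&-\bar z\\ z&0\end{smallmatrix}\right)$ on the levels $n,n+1$ and fixes the others. Its length is $2|z|/b_n$.
\end{enumerate}
For states $\xi,\eta\in\LL_N$, let $d_N(\xi,\eta)$ be the supremum over $\eps>0$ of the infimum of the total lengths of finite products $G$ of moves with $\|G\xi-\eta\|<\eps$. We write $d=d_\infty$. Unless an order is specified, $N=\infty$.
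\end{definition}

The function $d_N$ is symmetric, lower semicontinuous, and satisfies the triangle inequality. Moreover $\|\xi-\eta\|\le2d_N(\xi,\eta)$.

Let $g$ be a real trigonometric polynomial with arbitrary real frequencies. We denote by $M(g)$ the mean value of $|g|$, and by $\hat g(\omega)$ the mean value of $g(t)e^{\ii\omega t}$. Let $B_g$ be the skew-adjoint tri-diagonal operator with zero diagonal and $\langle\phi_{n+1},B_g\phi_n\rangle=\hat g(\omega_n)b_n$. The next lemma is a form of the rotating wave approximation; compare \citet{periodic}.

\begin{lemma}\label{lem:av}
If $u=g/L$, then $Y^u_{T+L,T}\to e^{B_g}$ strongly and $\|u\|_{L^1(T,T+L)}\to M(g)$ as $L\to\infty$, uniformly in $T$. Moreover $\Cost\le d$.
\end{lemma}

\begin{proof}
The $(n+1,n)$ entry of $e^{-tA}Be^{tA}$ is $b_ne^{\ii\omega_nt}$. Hence the $k$-th Dyson term of $Y^u_{T+L,T}\phi_m$ is a finite combination of integrals
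$$
e^{\ii T(\nu_1+\dots+\nu_k)}\int_{0<x_1<\dots<x_k<1}e^{\ii L(\nu_1x_1+\dots+\nu_kx_k)}\,\dd x .
$$
Those with $\nu\ne0$ tend to zero, and the others add up to $B_g^k\phi_m/k!$. The $k$-th term has norm at most $(2\|g\|_{L^\infty})^k/k!$, which gives the strong convergence. The norms of the controls converge because $|g|$ is almost periodic.

A rotation equals $e^{B_g}$ for $g(t)=2\Re(ze^{-\ii\omega_nt})/b_n$, and $M(g)$ is at most its length. By Dirichlet's approximation theorem, $e^{LA}\to I$ strongly along a sequence $L\to\infty$. Along it, $\Upsilon^u_{L,0}$ tends to the rotation. A kick is the strong limit, as $\eps\to0$, of the propagators $e^{\eps A+sB}$, whose controls have norm $|s|$. Thus $\Cost(\xi,G\xi)$ is at most the length of $G$ for every move $G$, and $\Cost\le d$ follows.
\end{proof}

We use two classical facts \citep{bellaiche}. First, for fixed $m$, an element of $SU(m+1)$ is a product of rotations whose total length tends to zero as the element tends to the identity (Chow--Rashevskii theorem). Second, $\mathrm{diag}(e^{\ii\alpha},e^{-\ii\alpha})\in SU(2)$ is a product of rotations with $\sum|z|\le C|\alpha|^{1/2}$ (ball--box theorem in dimension three).

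\begin{lemma}\label{lem:two}
Let two states $\xi,\eta\in\LL_N$ differ only on the levels $n,n+1\le N$. Set $x=(x_0,x_1)=(\xi_n,\xi_{n+1})$ and $y=(y_0,y_1)=(\eta_n,\eta_{n+1})$. If $x\ne0$, then
$$
d_N(\xi,\eta)\le \frac{C}{|x|}\Big(|x-y|+|\Im(y_0\bar x_0+x_1\bar y_1)|^{1/2}\Big).
$$
\end{lemma}

\begin{proof}
Rescale so that $|x|=|y|=1$. The element $G\in SU(2)$ with $Gx=y$ has upper left entry $a=y_0\bar x_0+x_1\bar y_1$, and $\Re(1-a)=|x-y|^2/2$. Write $G$ as a rotation of parameter $z$ times $\mathrm{diag}(e^{\ii\alpha},e^{-\ii\alpha})$, with $|z|\le\pi/2$ and $|\alpha|\le\pi$. Then $a=e^{\ii\alpha}\cos|z|$, so $|z|^2+|\alpha|\le C|1-a|$. The second fact above concludes the proof.
\end{proof}

We shall use the following three properties.
\begin{enumerate}
\item[(M1)] Multiplying one coordinate of a state by $e^{\ii\alpha}$ moves it by at most $C|\alpha|^{1/2}$ for $d$.
\item[(M2)] If two states of $\LL_N$ agree above level $m\ge1$, their distance $d_N$ is at most $Cm$.
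\item[(M3)] In (M2), fix $m$ and keep the norm of the projections on $\LL_m$ bounded below. If the difference of the two states tends to zero in $H$, then $d_N$ tends to zero, uniformly in $N\ge m$.
\end{enumerate}
Property (M1) is a case of Lemma~\ref{lem:two}. For (M2), $m$ applications of that lemma move the content of the levels $m,\dots,1$ to a nonnegative coefficient on level $0$, as in \citet{law}. Property (M3) follows from the Chow--Rashevskii theorem.

\section{Proof of Theorem~\ref{thm:box}}\label{sec:box}

\subsection{Lower bound for the cost}

For $\sigma>0$, set
$$
r_n(\psi)=\Big(\sum_{k\ge n}|\psi_k|^2\Big)^{1/2},\qquad
\|\psi\|_\sigma=\sup_{n\ge0}\frac{r_n(\psi)}{w_n\sigma^n}.
$$
By \eqref{eq:w}, if $|\psi_n|\le w_n\sigma^n$ for all $n$, then $\|\psi\|_\sigma\le e^\sigma$. Hence $\tau(\psi)=\inf\{\sigma:\|\psi\|_\sigma<\infty\}$. We also note the following.
\begin{enumerate}
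\item[(I)] A sequence that tends to zero in $H$ and is bounded for $\|\cdot\|_\sigma$ tends to zero for $\|\cdot\|_{\sigma'}$ whenever $\sigma'>\sigma$.
\end{enumerate}

\begin{proposition}\label{prop:prop}
Let $G$ be $\Upsilon^u_{t,t'}$ or $Y^u_{t,t'}$ with $\|u\|_{L^1}\le K$ and $t,t'$ in either order, or a kick of any order and of length at most $K$. Then $\|G\psi\|_{\sigma+K}\le\|\psi\|_\sigma$. In particular $\tau(G\psi)\le\tau(\psi)+K$.
\end{proposition}

\begin{proof}
Let $\psi(t)$ solve \eqref{eq:main} with $\|\psi(0)\|_\sigma=1$, and let $\kappa(t)=\int_0^t|u|$. The components above level $n$ solve a unitary equation with source $ub_n\psi_n\phi_{n+1}$. Therefore
$$
r_{n+1}(\psi(t))\le r_{n+1}(\psi(0))+b_n\int_0^t|u(t')|\,r_n(\psi(t'))\,\dd t' .
$$
Since $r_0$ is constant and $b_nw_n=(n+1)w_{n+1}$, induction gives $r_n(\psi(t))\le w_n(\sigma+\kappa(t))^n$. The argument is unchanged in reversed time, with $A=0$, or with $B^{(N)}$ in place of $B$.
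\end{proof}

We have $\|\phi_0\|_\sigma=1$ for all $\sigma>0$. Hence $r_n(G\phi_0)\le w_nK^n$, which gives $\rho(\psi)\le\Cost(\phi_0,\psi)$. Similarly, $\|f\|_\sigma<\infty$ for all $f\in\FF$ and $\sigma>0$, which gives $\tau(\psi)\le\mathcal{D}(\psi)$.

\subsection{The tail of a kicked eigenstate}

\begin{lemma}\label{lem:kick}
(a) For kicks of order $N$ and $m\le n\le N$,
$$
(U_s\phi_m)_n=\frac{w_n}{w_m}\binom nm s^{n-m}(1+\vartheta),\qquad|\vartheta|\le e^{s^2/(n-m+1)}-1 .
$$
(b) For $N=\infty$, there is an absolute constant $C_0$ such that $|(U_s\phi_0)_n|\ge w_n(s/2)^n$ whenever $s\ge1$ and $n\ge C_0s$.
\end{lemma}

\begin{proof}
(a) Let $l=n-m$, and expand the exponential as a sum over paths from $m$ to $n$. The monotone path gives the main term $b_m\cdots b_{n-1}s^l/l!$. There are at most $\binom{l+2j}{j}$ paths with $j$ downward steps, each of weight at most $b_m\cdots b_{n-1}$ in modulus. Relative to the main term, they contribute at most
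$$
\frac{s^{2j}\,l!}{j!\,(l+j)!}\le\frac1{j!}\Big(\frac{s^2}{l+1}\Big)^j .
$$

(b) We use the saddle point method. All asymptotics are taken as $n/s\to\infty$ with $s\ge1$, and are uniform in the sequence $(b_k)$. Let $B^{[k]}$ be the compression of $B$ to the levels $\ge k$, and let $\Gamma_k(z)=\langle\phi_k,(z-B^{[k]})^{-1}\phi_k\rangle$. The vector $x=(z-B)^{-1}\phi_0$ satisfies $x_0=\Gamma_0$ and $x_k=b_{k-1}\Gamma_kx_{k-1}$. For $|z|\ge8$, the Neumann series gives $|z\Gamma_k(z)-1|\le4/|z|$. Hence
$$
x_n=n!\,w_n\,z^{-n-1}e^{\Phi(z)},\qquad \Phi(z)=\sum_{k=0}^n\log(z\Gamma_k(z)),\qquad|\Phi(z)|\le\frac{8(n+1)}{|z|}.
$$
The function $\Phi$ is real for real $z$. By Cauchy's estimates, $\Phi$, $z\Phi'$ and $(z\partial_z)^2\Phi$ are $o(n)$ on $|z|\ge n/(2s)$. So there is $R\in(n/(2s),2n/s)$ with $sR+R\Phi'(R)=n$, and $\nu=sR$ satisfies $\nu\sim n$. Integrating $e^{sz}x_n$ over the circle $|z|=R$, we get
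$$
(U_s\phi_0)_n=n!\,w_n\,\frac{e^{\nu+\Phi(R)}}{2\pi R^n}\int_{-\pi}^{\pi}\exp\big(\nu(e^{\ii\theta}-1-\ii\theta)+E(\theta)\big)\,\dd\theta .
$$
Here $E(\theta)=\Phi(Re^{\ii\theta})-\Phi(R)-\ii\theta R\Phi'(R)$, so $|E(\theta)|\le o(n)\theta^2$. The integrand is eventually bounded by $e^{-n\theta^2/10}$. By dominated convergence in the variable $\theta\sqrt n$, the integral is equivalent to $\sqrt{2\pi/n}$. Finally, $e^\nu R^{-n}=s^ne^\nu\nu^{-n}\ge s^n(e/n)^n\ge s^n/n!$. Thus $|(U_s\phi_0)_n|\ge w_ns^ne^{-o(n)}$.
\end{proof}

\subsection{Changing the tail of a state}

The next lemma modifies the tail of a state by any vector $h$ that decays sufficiently faster than the state.

\begin{lemma}\label{lem:write}
Let $\xi\in\LL_N$ be a state, $h\in\LL_N$ and $m<N$. Assume that, for $m\le n<N$, $\xi_n\neq0$ and
$$
e_n:=\frac{\sqrt{r_{n+1}(h)\,\big(r_{n+1}(\xi)+r_{n+1}(h)\big)}}{|\xi_n|}\le\frac12 .
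$$
Then there is a state $\zeta\in\LL_N$, equal to $\xi$ below level $m$ and to $\xi+h$ above level $m$, such that $\zeta_m/\xi_m>0$ and
$$
d_N(\xi,\zeta)\le C\sum_{m\le n<N}e_n .
$$
\end{lemma}

\begin{proof}
Let $\eta=\xi+h$ and $D_n=r_{n+1}(\xi)^2-r_{n+1}(\eta)^2$. The numerator of $e_n$ is nonincreasing in $n$, so
$$
|D_n|,\ |D_{n+1}|\le2e_n^2|\xi_n|^2\le|\xi_n|^2/2 .
$$
Set $z_n=\xi_n\sqrt{1+D_n/|\xi_n|^2}$, and $z_N=\xi_N$ if $N$ is finite. Then $|z_n-\xi_n|\le|D_n|^{1/2}$ and $|z_n|\le r_n(\xi)$. The vectors
$$
\zeta^n=(\xi_0,\dots,\xi_{n-1},z_n,\eta_{n+1},\eta_{n+2},\dots)
$$
are states. They tend to $\xi$ if $N=\infty$, and $\zeta^N=\xi$ otherwise.

The states $\zeta^{n+1}$ and $\zeta^n$ differ only on the levels $n,n+1$, where they equal $x=(\xi_n,z_{n+1})$ and $y=(z_n,\eta_{n+1})$. Since $|h_{n+1}|\le e_n|\xi_n|$, we have $|x-y|\le4e_n|\xi_n|$. Since $z_k\bar\xi_k$ is real,
$$
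|\Im(y_0\bar x_0+x_1\bar y_1)|=|\Im(z_{n+1}\bar h_{n+1})|\le e_n^2|\xi_n|^2 .
$$
Lemma~\ref{lem:two} gives $d_N(\zeta^{n+1},\zeta^n)\le Ce_n$. We take $\zeta=\zeta^m$, sum over $n$, and use lower semicontinuity.
\end{proof}

To create a large tail, we conjugate an operation on the lowest levels by a kick. Sequences of this shape are used for the control of oscillators by \citet{krastanov}.

\begin{lemma}\label{lem:seed}
Let $f\in\LL_N$ be a state, let $s,\gamma>0$, and take kicks of order $N$. Let $x=(x_0,x_1)$ be the first two coordinates of $U_{-s}f$, and assume that $\delta:=\gamma(2|x_1|+\gamma)<|x_0|^2$. Then there is a number $c(f)$, depending continuously on $x$, with $|c(f)|\le\delta/|x_0|$, such that
$$
Q(f)=f+c(f)\,U_s\phi_0+\gamma\,U_s\phi_1
$$
is a state and $d_N(f,Q(f))\le2s+C\sqrt\delta/|x_0|$.
\end{lemma}

\begin{proof}
Let $y_1=x_1+\gamma$, and let $y_0$ be the positive multiple of $x_0$ such that $|y|=|x|$. Put $c(f)=y_0-x_0$. As $\big||y_0|^2-|x_0|^2\big|\le\delta$, we have $|c(f)|\le\delta/|x_0|\le\sqrt\delta$. Moreover $|\Im(y_0\bar x_0+x_1\bar y_1)|\le\gamma|x_1|\le\delta$. Apply $U_{-s}$, change $x$ into $y$ by Lemma~\ref{lem:two}, and apply $U_s$.
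\end{proof}

\subsection{Upper bound for the cost}

We may assume that $0<\rho=\rho(\psi)<\infty$. Let $\sigma=2\rho/b$. For $n\ge2\rho$, \eqref{eq:w} gives $r_n(\psi)\le2w_n\rho^n\le w_n\sigma^n$. For $1\le n<2\rho$, we have $w_n\sigma^n\ge(2\rho/n)^n\ge1$. Hence $\|\psi\|_\sigma\le1$. Since global phases are free and $\Cost\le d$, it suffices to prove the following.

\begin{proposition}
If $\psi$ is a state with $\|\psi\|_\sigma\le1$, then $d(\psi,c\,\phi_0)\le C\sigma$ for some $c$ with $|c|=1$.
\end{proposition}

\begin{proof}
\emph{Small $\sigma$.} Let $\sigma\le\sigma_0$, where $\sigma_0\le1$ is small and depends only on $b$. Multiplying by a phase, we assume $\psi_0>0$. We apply Lemma~\ref{lem:seed} to $f=\phi_0$ and $f=\psi$, with $s=\sigma$ and $\gamma=b_0\sigma$. Proposition~\ref{prop:prop} gives $r_1(U_{-\sigma}f)\le2\sigma$. So $c(f)=O(\sigma^2)$ and $d(f,Q(f))\le C\sigma$.

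Let $\xi=Q(\phi_0)$ and $\eta=Q(\psi)$. Both $\xi_0$ and $\eta_0$ are $1+O(\sigma^2)$. By Lemma~\ref{lem:kick}(a),
$$
\xi_n=n\,w_n\sigma^n\,(1+O(\sigma^2))\qquad(n\ge1),
$$
and hence $r_{n+1}(\xi)\le Cw_n\sigma^{n+1}$ for $n\ge0$. The term $\gamma U_\sigma\phi_1$ cancels in $h=\eta-\xi$, so
$$
r_{n+1}(h)\le2w_{n+1}\sigma^{n+1}\le\frac{2w_n\sigma^{n+1}}{n+1}.
$$
Therefore $e_n\le C\sigma(n+1)^{-3/2}$ for all $n\ge0$. Lemma~\ref{lem:write} with $m=0$ gives a state $\zeta$ with $d(\xi,\zeta)\le C\sigma$. It differs from $\eta$ only by a phase $O(\sigma^2)$ on level $0$. By (M1), $d(\zeta,\eta)\le C\sigma$. Altogether $d(\phi_0,\psi)\le C\sigma$.

\emph{Large $\sigma$.} If $\sigma>\sigma_0$, we may replace $\sigma$ by $\max(\sigma,1)$. Set
$$
s=8\sigma,\qquad\chi=U_s\phi_0,\qquad m=\lceil\max(C_0,30)\,s\rceil .
$$
Then $r_m(\chi)$ and $r_m(\psi)$ are at most $s^m/m!\le1/10$. Let $\psi'$ be the state that agrees with $\psi$ above level $m$ and for which $\pi_m\psi'$ is a positive multiple of $\pi_m\chi$. We have $|\langle\chi,\psi'\rangle|\ge1/2$, and $d(\psi,\psi')\le Cm$ by (M2).

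Apply $U_{-s}$ to $\psi'$, multiply the coordinate on level $0$ by $e^{\ii\alpha}$, and apply $U_s$. At cost at most $2s+C$, this gives
$$
\xi=\psi'+c\,\chi,\qquad c=(e^{\ii\alpha}-1)\langle\chi,\psi'\rangle .
$$
We choose $\alpha$ so that $|c|=1$, and we take $h=-\psi'$. For $n>m$, Lemma~\ref{lem:kick}(b) and Proposition~\ref{prop:prop} give
$$
|\xi_n|\ge\tfrac12w_n(4\sigma)^n,\qquad r_{n+1}(h)\le w_n\sigma^n,\qquad r_{n+1}(\xi)+r_{n+1}(h)\le3w_n(8\sigma)^n .
$$
So $e_n\le4\cdot2^{-n/2}$. By Lemma~\ref{lem:write}, $\xi$ is within distance $C$ of a state that agrees with $c\chi$ above level $m+1$. By (M2), that state is within distance $Cm$ of $c\chi$. Finally $d(c\chi,c\,\phi_0)\le s$. The total is at most $C\sigma$.
\end{proof}

This completes the proof of Theorem~\ref{thm:box}.

\section{Proof of Theorem~\ref{thm:type}}\label{sec:type}

The lower bound was proved after Proposition~\ref{prop:prop}.

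\subsection{A local estimate}

The following estimate is uniform in the order of the moves. This will be needed in Section~\ref{sec:exact}.

\begin{proposition}\label{prop:local}
Let $N_k\le\infty$ tend to infinity. Let $f^k,\tilde f^k\in\LL_{N_k}$ be states that are bounded for $\|\cdot\|_\sigma$ and converge in $H$ to the same state $\psi$. Then $\limsup_kd_{N_k}(f^k,\tilde f^k)\le4\sigma$.
\end{proposition}

\begin{proof}
The vector $\phi_0$ is cyclic for $B$, so the analytic function $s\mapsto(e^{-sB}\psi)_0$ is not identically zero. Fix $\eps>0$ and a point $s\in(\sigma,\sigma+\eps)$ where it does not vanish. The kicks of order $N_k$ converge strongly to those of infinite order. Hence, for a fixed small $\gamma$ and all large $k$, Lemma~\ref{lem:seed} applies to $f^k$ and to $\tilde f^k$, each time at cost at most $2s+\eps$. Moreover $c(\tilde f^k)-c(f^k)\to0$. Set
$$
\xi^k=Q(f^k),\qquad h^k=Q(\tilde f^k)-Q(f^k)=\tilde f^k-f^k+\big(c(\tilde f^k)-c(f^k)\big)U_s\phi_0 .
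$$
By (I), $\delta_k=\|h^k\|_s$ tends to zero. By Lemma~\ref{lem:kick}(a), uniformly in $k$,
$$
\xi^k_n=\frac{\gamma}{b_0}\,n\,w_ns^{n-1}\,\big(1+O(1/n)\big)\qquad(1\le n\le N_k).
$$
So there are $m\ge1$ and $C'$, independent of $k$, such that $|\xi^k_m|\ge1/C'$ and $e_n\le C'\delta_k^{1/2}n^{-3/2}$ for $m\le n<N_k$.

Lemma~\ref{lem:write} gives states $\zeta^k$ that agree with $Q(\tilde f^k)$ above level $m$, with $d_{N_k}(\xi^k,\zeta^k)\to0$. In particular $\zeta^k-\xi^k$ and $\zeta^k-Q(\tilde f^k)$ tend to zero in $H$. By (M3), $d_{N_k}(\zeta^k,Q(\tilde f^k))\to0$. The upper limit is thus at most $4s+2\eps$.
\end{proof}

From now on, $\psi^{(N)}=\pi_N\psi/\|\pi_N\psi\|$ denotes the normalized truncation of a state. We write $d(\psi,\FF)$ for the distance from $\psi$ to the states of $\FF$. Taking $N_k=\infty$, $f^k=\psi$ and $\tilde f^k=\psi^{(k)}$, we obtain
\begin{equation}\label{eq:four}
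d(\psi,\FF)\le4\tau(\psi).
\end{equation}

\subsection{Regular states}

We call a state $\xi$ \emph{regular} if $0<\ltau(\xi)=\tau(\xi)<\infty$. If $\xi$ is regular and $\tau(h)<\tau(\xi)$, the numbers $e_n$ decay geometrically. Lemma~\ref{lem:write} with $m$ large then gives the following.
\begin{enumerate}
\item[(R)] The set $\xi+h+\FF$ contains states arbitrarily close to $\xi$ for $d$.
\end{enumerate}

\begin{lemma}\label{lem:descent}
If a state $\zeta$ satisfies $\tau(\zeta-U_s\phi_0)<s$, then $d(\zeta,\FF)\le s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kick}(a), $\zeta$ is regular of type $s$. By (R), we move it at arbitrarily small cost to $U_s\phi_0+f$ with $f\in\FF$. The kick $U_{-s/3}$ then gives $U_{2s/3}\phi_0+U_{-s/3}f$. Since $\tau(U_{-s/3}f)\le s/3$, this state satisfies the hypothesis with $2s/3$ in place of $s$. After $k$ rounds, the kicks have total length less than $s$, and the type is $(2/3)^ks$. We conclude by \eqref{eq:four}, letting $k\to\infty$.
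\end{proof}

Small random phases prevent cancellations in the tail of a kicked state.

\begin{lemma}\label{lem:random}
Let $\xi$ be a state and $t\ne0$. Let $a=0$ or $0<a<\ltau(\xi)$. There are states $\xi'$ arbitrarily close to $\xi$ for $d$ such that $\tau(\xi'-\xi)\le a$ and $\ltau(U_t\xi')\ge a+|t|$.
\end{lemma}

\begin{proof}
Suppose $a>0$. The numbers $\delta_m=a^mw_m/|\xi_m|$ are defined for large $m$ and decay geometrically. For $m\ge m_0$, multiply $\xi_m$ by $e^{\ii\alpha_m}$, where the $\alpha_m$ are independent and uniform in $[-\delta_m,\delta_m]$. The resulting state $\xi'$ satisfies $|\xi'_m-\xi_m|\le a^mw_m$. By (M1), $d(\xi,\xi')\le C\sum_{m\ge m_0}\delta_m^{1/2}$, which is small for large $m_0$.

For large $n$, let $m=\lfloor na/(a+|t|)\rfloor$. Conditionally on the other phases, $(U_t\xi')_n$ equals $e^{\ii\alpha_m}\xi_m(U_t\phi_m)_n$ plus a constant. So the inequality
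$$
|(U_t\xi')_n|\ge n^{-2}\delta_m|\xi_m|\,|(U_t\phi_m)_n|
$$
fails with probability $O(n^{-2})$. By the Borel--Cantelli lemma, it holds almost surely for all large $n$. By Lemma~\ref{lem:kick}(a) and Stirling's formula, its right side is equivalent to
$$
n^{-2}w_n\binom nm a^m|t|^{n-m}=w_n(a+|t|)^ne^{o(n)} .
$$
For $a=0$, use the same argument with one fixed $m$ such that $\xi_m\ne0$, and one small $\delta_m$.
\end{proof}

\subsection{Upper bound for the cost of the tail}

Let $q>\tau(\psi)$, and let $p=0$ or $0<p<\ltau(\psi)$. For $0<\eps<q/2$, set
$$
t=\frac{q-p}{2}+\eps,\qquad a=q-t\in(0,p+t).
$$
We use Lemma~\ref{lem:random} twice. It first gives $\psi'$, close to $\psi$ and of type less than $q$, such that $\xi=U_t\psi'$ has $\ltau(\xi)\ge p+t>a$. It then gives a state $\xi+h$, close to $\xi$, with $\tau(h)\le a$, such that $\zeta=U_{-t-\eps}(\xi+h)$ has $\ltau(\zeta)\ge q+\eps$.

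By Proposition~\ref{prop:prop}, $U_\eps\zeta=\psi'+U_{-t}h$ has type at most $q$. Hence $\tau(\zeta)\le q+\eps$, and $\zeta$ is regular of type $q+\eps$. By (R), we move it to $\zeta+U_q\phi_0+f$ with $f\in\FF$. The kick $U_\eps$ now gives
$$
U_{q+\eps}\phi_0+(U_\eps\zeta+U_\eps f),
$$
where the vector in parentheses has type at most $q$. Lemma~\ref{lem:descent} applies with $s=q+\eps$. The uses of Lemma~\ref{lem:random} and (R) have arbitrarily small cost, so
$$
\mathcal{D}(\psi)\le d(\psi,\FF)\le t+(t+\eps)+\eps+(q+\eps)=2q-p+5\eps .
$$
Letting $\eps\to0$, $q\to\tau(\psi)$ and $p\to\ltau(\psi)$ proves the upper bound.

\subsection{Optimality of the upper bound}

If $p=q$, take $\psi=U_q\phi_0$. Let $p<q$ and $n_j=j!$. Define $\psi_n=\kappa w_nq^n$ if $n$ is one of the $n_j$, and $\psi_n=\kappa w_np^n$ otherwise, where $\kappa>0$ is a normalizing constant. Then $\ltau(\psi)=p$ and $\tau(\psi)=q$.

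Suppose that $\Cost(f,\psi)<2q-p$ for a state $f\in\FF$. Cutting the controls in two, we find $K_1<q$, $K_2<q-p$, and propagators $G_1,G_2$ with controls of norms at most $K_1,K_2$, for which $\|G_1f-G_2^{-1}\psi\|$ is arbitrarily small. The estimates below are uniform in these controls.

Choose $L$ with $\sum_{k>L}(2K_2)^k/k!\le1/4$. The Dyson series gives $r_{n_j-L}(G_2^{-1}\phi_{n_j})\ge3/4$. Write $\psi=\psi^-+\psi_{n_j}\phi_{n_j}+\psi^+$, where $\psi^-$ and $\psi^+$ are the parts below and above level $n_j$. By \eqref{eq:w}, $\|\psi^+\|=o(\psi_{n_j})$. For $\sigma\in(p,q-K_2)$,
$$
\|\psi^-\|_\sigma\le\kappa e^\sigma(q/\sigma)^{n_{j-1}}=e^{o(n_j)} .
$$
Since $\sigma+K_2<q$ and $K_1<q$, Proposition~\ref{prop:prop} shows that $r_{n_j-L}(G_2^{-1}\psi^-)$ and $r_{n_j-L}(G_1f)$ are both $o(\psi_{n_j})$. For one large $j$ we get $\|G_1f-G_2^{-1}\psi\|\ge\psi_{n_j}/2$, a contradiction. This completes the proof of Theorem~\ref{thm:type}.

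\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Assumption~\ref{ass:2} holds in this section.

\subsection{Conservation of the type}

For $\Delta>0$, let $u_\Delta$ be obtained by averaging $u$ on each cell $[j\Delta,(j+1)\Delta)$. We call a bounded set $\mathcal{U}\subset L^1(0,\infty)$ \emph{tame} if $\sup_{u\in\mathcal{U}}\|u-u_\Delta\|_{L^1}\to0$ as $\Delta\to0$. A single function is tame. So is a bounded set of functions with uniformly bounded total variation.

\begin{proposition}\label{prop:tame}
Let $\mathcal{U}$ be tame and $0<\sigma<\sigma'$. Then $\|\Upsilon^u_{t,t'}\psi\|_{\sigma'}$ is bounded uniformly over $u\in\mathcal{U}$, $t,t'\ge0$ and $\|\psi\|_\sigma\le1$.
\end{proposition}

\begin{proof}
We treat $t\ge t'$, the other case being identical in reversed time. Let $K$ bound the $L^1$ norms in $\mathcal{U}$. Let $\mu(r)$ be the supremum of $\int_E|u|$ over $u\in\mathcal{U}$ and sets $E$ of measure at most $r$. Since $|u_\Delta|\le K/\Delta$, tameness implies $\mu(r)\to0$ as $r\to0$.

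\emph{Step 1: conjugation.} Compress the system to the levels $\ge N$, and call $X$ its propagator between two given times. On these levels, the frequencies are at least $\omega=c_1N$. Let $B_+$ and $B_-$ be the raising and lowering parts of the compressed $B$. Fix $\beta>0$ and set $z=\beta N$. Following \citet{combes}, consider the propagator $Z$ of $A+u(zB_++z^{-1}B_-)$. The Dyson series shows that $Z_{nm}=z^{n-m}X_{nm}$. We shall prove that $\|Z\|\le e^{o(N)}$, uniformly in $u$ and in the two times. This gives
\begin{equation}\label{eq:ct}
|X_{nm}|\le e^{o(N)}(\beta N)^{m-n}\qquad(m,n\ge N).
\end{equation}

\emph{Step 2: constant controls.} For $v\in\mathbf{R}$ and $\ell\ge0$,
\begin{equation}\label{eq:const}
\|e^{\ell(A+vzB_+)}\|\le\exp\big(|v|z\min(\ell,2/\omega)\big).
\end{equation}
The bound with $\ell$ is clear. For the other one, the entry $(m+j,m)$ has modulus at most $(|v|z)^j$ times that of the divided difference of $\lambda\mapsto e^{-\ii\ell\lambda}$ at $\lambda_m,\dots,\lambda_{m+j}$. The latter is at most
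$$
\sum_{k=0}^j\prod_{l\ne k}\frac1{|\lambda_{m+k}-\lambda_{m+l}|}\le\sum_{k=0}^j\frac{\omega^{-j}}{k!\,(j-k)!}=\frac{(2/\omega)^j}{j!}.
$$
Summing over the subdiagonals proves \eqref{eq:const}.

\emph{Step 3: general controls.} Let $\delta,\eps\in(0,1)$, and fix $\Delta$ such that $\|u-u_\Delta\|_{L^1}\le\eps$ on $\mathcal{U}$. Expand $Z$ in a Dyson series around the propagator of $A+u_\Delta zB_+$. The norm of the perturbation has integral at most $P=\eps z+K/z$.

In the term of order $k$, the $k$ integration times and the grid cut the time interval into pieces on which $u_\Delta$ is constant. Let $E$ be the union of their initial segments of length $2/\omega$, shorter pieces being taken whole. By \eqref{eq:const}, the norms of the unperturbed factors have product at most $\exp(z\int_E|u_\Delta|)$. The segments that start at a grid point contribute at most $2K/(\omega\Delta)$ to this integral. The others have total measure at most $2(k+1)/\omega$. Hence, for large $N$, the terms with $k\le\delta N$ have total norm at most
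$$
\exp\Big(P+z\eps+z\,\mu(3\delta/c_1)+\frac{2Kz}{\omega\Delta}\Big)=\exp\Big(\beta N\big(2\eps+\mu(3\delta/c_1)\big)+O(1)\Big).
$$
The remaining terms have total norm at most
$$
e^{zK}\sum_{k>\delta N}\frac{P^k}{k!}\le e^{zK}\eps^{\delta N}e^{P/\eps}=\exp\Big(N\big(\beta(K+1)+\delta\log\eps\big)+o(1)\Big).
$$
Choosing $\delta$ small and then $\eps$ small proves \eqref{eq:ct}.

\emph{Step 4: conclusion.} Let $\|\psi\|_\sigma\le1$, $n\ge2$ and $N=\lfloor n/2\rfloor\ge n/3$. Apply Duhamel's formula on the levels $\ge N$. The source is a multiple of $\phi_N$. By the proof of Proposition~\ref{prop:prop}, its norm has integral at most $w_N(\sigma+K)^N$. Thus
$$
|(\Upsilon^u_{t,t'}\psi)_n|\le r_{n+1}(\psi)+e^{o(n)}\Big(\sum_{m=N}^n\frac{w_m\sigma^m}{(\beta N)^{n-m}}+\frac{w_N(\sigma+K)^N}{(\beta N)^{n-N}}\Big).
$$
By \eqref{eq:w}, $w_m\sigma^m(\beta N)^{m-n}\le w_n\sigma^n\vartheta^{n-m}$, where $\vartheta=3/(b\beta\sigma)$. Choose $\beta$ so that $\vartheta(1+K/\sigma)\le1$. Since $n-N\ge N$, the right side is at most $e^{o(n)}w_n\sigma^n$, uniformly. The proposition follows.
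\end{proof}

Take $\mathcal{U}=\{u\}$. The bound of Proposition~\ref{prop:tame} holds for $Y^u_{t,0}$ and its inverse, and it passes to the limit $t\to\infty$. So neither these operators nor their inverses increase the type. This proves part (i).

\subsection{Approximate controllability among states of type zero}

Let $\ZZ$ be the space of vectors of type zero, with the metrizable topology given by all the norms $\|\cdot\|_\sigma$. Kicks of infinite order do not preserve $\ZZ$, so we use moves of finite order. Fix an integer $\Lambda\ge4c_2/c_1$.

\begin{lemma}\label{lem:band}
A move of order $N<\infty$ and length $\ell$ is the restriction to $\LL_N$ of an operator $e^{B_g}$ such that $M(g)\le12\ell$ and $\hat g(\omega_n)=0$ for $n\ge\Lambda N$.
\end{lemma}

\begin{proof}
For rotations, take $g$ as in Lemma~\ref{lem:av}. For the kick $U_s$, start from a Bochner--Fej\'er kernel \citep{besicovitch}. This is a nonnegative trigonometric polynomial $k$ of mean one, which can be chosen with $|1-\hat k(\omega_n)|\le1/(2N)$ for $n<N$. The polynomial
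$$
g_0(t)=k(t)+2\Re\Big(\sum_{n<N}\big(1-\hat k(\omega_n)\big)e^{-\ii\omega_nt}-\hat k(\omega_N)e^{-\ii\omega_Nt}\Big)
$$
satisfies $M(g_0)\le4$, $\hat g_0(\omega_n)=1$ for $n<N$, and $\hat g_0(\omega_N)=0$. Let $\Omega=c_2(N+1)$. Take the de la Vall\'ee Poussin kernel on $\mathbf{R}$ whose Fourier transform is $1$ on $[-\Omega,\Omega]$ and $0$ outside $(-2\Omega,2\Omega)$. Its $L^1$ norm is at most $3$, and its convolution with $sg_0$ is the required $g$.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\eta,\psi\in\ZZ$ be states with $\limsup_Nd_N(\eta^{(N)},\psi^{(N)})<K$. Let $T\ge0$, $\eps>0$, and let $V$ be an open neighborhood of $\psi$ in $\ZZ$. There are $T'\ge T+1$ and a control $u$ on $[T,T']$ such that $\|u\|_{L^1}\le12K$, $\|u\|_{L^\infty}\le\eps$ and $Y^u_{T',T}\eta\in V$.
\end{proposition}

\begin{proof}
All norms on $\LL_N$ are equivalent. So, for large $N$, Lemma~\ref{lem:band} gives a finite product $G_N$ of operators $e^{B_{g_j}}$ such that
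$$
\sum_jM(g_j)<12K,\qquad\|G_N\eta^{(N)}-\psi^{(N)}\|_{1/N}\le1/N .
$$
The operator $G_N$ does not change the coordinates above level $\Lambda N$. By Lemma~\ref{lem:av}, it satisfies Proposition~\ref{prop:prop} with constant $12K$.

We claim that $G_N\eta\to\psi$ in $\ZZ$. It suffices to show that $G_Nv\to0$, where $v=\eta-\eta^{(N)}$. Since $\eta$ has type zero, the weighted norm $\|v\|_1$ decays faster than any exponential in $N$. For $\sigma\le1$ and $n\le\Lambda N$,
$$
\frac{r_n(G_Nv)}{w_n\sigma^n}\le\|v\|_1\Big(\frac{1+12K}{\sigma}\Big)^{\Lambda N}\longrightarrow0 .
$$
For $n>\Lambda N$, we have $r_n(G_Nv)=r_n(\eta)\le2^{-n}\|\eta\|_{\sigma/2}\,w_n\sigma^n$. This proves the claim.

Fix $N$ with $G_N\eta\in V$. Let $u_L$ equal $g_1/L,g_2/L,\dots$ on consecutive intervals of length $L$ starting at $T$, and let $T'$ be the end of the last one. By Lemma~\ref{lem:av}, $Y^{u_L}_{T',T}\eta\to G_N\eta$ in $H$ as $L\to\infty$. The controls $u_L$, $L\ge1$, have bounded $L^1$ norms and bounded total variations. By Proposition~\ref{prop:tame} and (I), the convergence holds in $\ZZ$. A large $L$ gives the result.
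\end{proof}

\subsection{Exact controllability}

Let $\xi,\psi\in\ZZ$ be states. Proposition~\ref{prop:local}, used with small $\sigma$, has two consequences.

First, there is $m$ such that $d_N(\xi^{(N)},\xi^{(m)})\le1$ and $d_N(\psi^{(N)},\psi^{(m)})\le1$ for all $N\ge m$. Otherwise, sequences $N_k\ge m_k\to\infty$ would contradict that proposition. By (M2), $d_N(\xi^{(N)},\psi^{(N)})$ is therefore bounded for $N\ge m$.

Second, for each $k\ge1$ there is an open neighborhood $V_k$ of $\psi$ in $\ZZ$ such that every state $\eta\in V_k$ satisfies
$$
\|\eta-\psi\|<2^{-k},\qquad\limsup_Nd_N(\eta^{(N)},\psi^{(N)})<2^{-k}.
$$
Otherwise there would be states converging to $\psi$ in $\ZZ$ whose truncations at some orders $N_j\to\infty$ stay at distance at least $2^{-k-1}$ from $\psi^{(N_j)}$. This again contradicts Proposition~\ref{prop:local}.

We now apply Proposition~\ref{prop:approx} on successive time intervals. It steers $\xi$ into $V_1$, with a bound on the $L^1$ norm that does not depend on $\eps$. It then steers the point reached in $V_k$ into $V_{k+1}$ with $L^1$ norm at most $12\cdot2^{-k}$. The concatenated control $u$ is integrable and bounded by $\eps$. Along the endpoints of the intervals, $Y^u_{t,0}\xi$ tends to $\psi$. Hence $Y^u_\infty\xi=\psi$, which completes the proof of Theorem~\ref{thm:exact}.

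\section{ROTATION OF A PLANAR MOLECULE}\label{sec:rotor}

\subsection{Presentation of the model}

We restrict \eqref{eq:rotor} to odd functions and use the basis
$$
\phi_n(\theta)=\frac{(-\ii)^n}{\sqrt\pi}\sin((n+1)\theta),\qquad n\ge0 .
$$
With $A=\ii\partial_\theta^2$ and $B=-\ii\cos\theta$, we find
$$
\lambda_n=(n+1)^2,\qquad\omega_n=2n+3,\qquad b_n=\frac12,\qquad w_n=\frac1{2^nn!}.
$$
Assumptions~\ref{ass:1} and~\ref{ass:2} are satisfied. After a constant is added to the energy, they also hold for the even functions. The same is true for the axially symmetric states of a linear molecule rotating in space, for which $\omega_n=2n+2$ and $b_n=(n+1)/\sqrt{(2n+1)(2n+3)}$.

\subsection{Computation of the type}

The exponential type of an entire function $F$ is $\limsup_{R\to\infty}R^{-1}\log\max_{|x|=R}|F(x)|$. Our results take the form of a Paley--Wiener theorem.

\begin{proposition}
Let $\psi(\theta)=F(\cos\theta)\sin\theta$ be an odd state. Then $\Cost(\phi_0,\psi)<\infty$ if and only if $F$ extends to an entire function of finite exponential type. In that case the exponential type of $F$ equals $\tau(\psi)$. It vanishes if and only if an integrable control steers $\phi_0$ to $\psi$ exactly in infinite time.
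\end{proposition}

\begin{proof}
Let $\Psi(z)=\sum_n(-\ii)^n\psi_nz^{n+1}$. For $z=e^{\ii\theta}$,
\begin{equation}\label{eq:jouk}
\sqrt\pi\,\Big(z-\frac1z\Big)F\Big(\frac{z+1/z}{2}\Big)=\Psi(z)-\Psi(1/z).
\end{equation}
Suppose $\tau(\psi)<\infty$. Then $\Psi$ is entire, of exponential type $\limsup_n(n!|\psi_n|)^{1/n}=\tau(\psi)/2$. The right side of \eqref{eq:jouk}, divided by $z-1/z$, is holomorphic on $\mathbf{C}\setminus\{0\}$ and invariant under $z\mapsto1/z$. It is therefore an entire function of $x=(z+1/z)/2$. Since $x=z/2+o(1)$ as $z\to\infty$, the exponential type of $F$ is $\tau(\psi)$.

Conversely, let $F$ be entire of finite exponential type. The Laurent expansion of the left side of \eqref{eq:jouk} shows that $\Psi$ is too, so $\tau(\psi)<\infty$. Theorems~\ref{thm:box} and~\ref{thm:exact} give the conclusion.
\end{proof}

Three families of real-analytic states show the possible behaviors.
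\begin{enumerate}
\item If $\psi_n$ is proportional to $e^{-an^2}$ with $a>0$, the type is zero. The state is reached exactly, in infinite time, by an integrable control.
\item Let $\psi$ be proportional to $e^{\kappa\cos\theta}\sin\theta=\frac2\kappa\sum_{k\ge1}kI_k(\kappa)\sin k\theta$, with $\kappa\in\mathbf{C}\setminus\{0\}$. The modified Bessel functions satisfy $I_k(\kappa)\sim(\kappa/2)^k/k!$, so $\ltau(\psi)=\tau(\psi)=|\kappa|$. The cost is finite, and $\mathcal{D}(\psi)=|\kappa|$. Yet no integrable control steers $\phi_0$ exactly to $\psi$, in finite or infinite time.
\item If $\psi_n$ is proportional to $e^{-an}$ with $a>0$, the cost is infinite. Reaching precision $\eps$ requires an $L^1$ norm of exact order $\log(1/\eps)$. For the lower bound, apply Theorem~\ref{thm:box} at the last level where $|\psi_n|\ge2\eps$. For the upper bound, apply it to a truncation of $\psi$.
\end{enumerate}

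\section{CONCLUSION AND PERSPECTIVES}

\subsection{Conclusion}

For the tri-diagonal systems of Assumption~\ref{ass:1}, the $L^1$ cost of reaching a state from the ground state can be read, up to a constant, from the moduli of its coefficients. The constant does not depend on the free Hamiltonian. The states of finite cost are those of finite type, so they are stable under superposition. When the frequencies grow linearly, integrable controls conserve the type, and they connect any two states of type zero in infinite time.

\subsection{Future works}

Our controls use long times. Theorem~\ref{thm:exact} shows that every state reached from $\phi_0$ in finite time has type zero, but we do not prove that every state of type zero is reached in finite time. The best constant in Theorem~\ref{thm:box} is also left open. It would be interesting to extend the method to banded couplings, and to unbounded ones such as $b_n=\sqrt{n+1}$ for an anharmonic oscillator.

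\end{document}
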